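\documentclass[aps,pre,onecolumn,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\MMSE}{\mathrm{MMSE}}
\newcommand{\G}{\mathrm{G}}
\newcommand{\op}{\mathrm{op}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{On the breaking of universality in extensive-rank matrix denoising:\\ a commutator proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A matrix $XX^\intercal$ of extensive rank is observed in Gaussian noise. When $X$ is Gaussian, the optimal denoiser only modifies the eigenvalues of the data. Barbier, Camilli, Ko and Okajima showed that for a discrete prior this picture fails at large signal-to-noise ratio: the mutual information leaves its Gaussian value and the rotational invariant estimator is sub-optimal. They compare an entropy bound with the exact solution of the Gaussian model. We give a proof that needs no exact solution. One commutator identity bounds from below the error of every estimator that keeps the eigenvectors of the data, whatever the prior. It replaces spherical integrals, free convolution and spectral universality. Separately from this proof, we show that universality holds at low signal-to-noise ratio and never returns once lost, so that a single threshold separates the two regimes.
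\end{abstract}
\maketitle

\section{Introduction}

The usual way to clean a large noisy covariance matrix is to keep its eigenvectors and adjust its eigenvalues. This ignores anything known about the individual entries of the underlying factors. To find out whether such knowledge matters, one studies the Bayesian model
\begin{equation}\label{model}
Y=\sqrt\lambda\,S+Z,\qquad S=\frac{XX^\intercal}{\sqrt N}.
\end{equation}
Here $X\in\mathbb R^{N\times M}$ has i.i.d.\ entries from a centred sub-Gaussian prior $P_X$ of unit variance. The noise $Z$ is symmetric and independent of $X$, with independent entries $Z_{ij}\sim\mathcal N(0,1+\delta_{ij})$ for $i\le j$. The parameter $\lambda\ge0$ is the signal-to-noise ratio (SNR), and $N\to\infty$ with $M/N\to\alpha\in(0,\infty)$.

\medskip\noindent\textbf{The solved case: a Gaussian factor.}
For $P_X=\mathcal N(0,1)$ the law of $S$ is invariant under orthogonal conjugation. Adjusting eigenvalues is then optimal, and the corresponding rule is the rotational invariant estimator (RIE) \cite{LP,BABP}.

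\medskip\noindent\textbf{The question: does the prior matter?}
The limiting spectrum of $Y$ does not depend on $P_X$, which suggests that the mutual information (MI) and the minimum mean-square error (MMSE) might not either. Barbier, Camilli, Ko and Okajima \cite{BCKO} showed that this \emph{universality} fails for discrete priors. This is their contribution $(iii)$. It is the main proved result of their paper, whose formula for the full phase diagram is a conjecture. Our aim is an elementary proof of it.

\section{Setting, earlier work and contributions}

We write $\|\cdot\|$ for the Frobenius or Euclidean norm, $\|\cdot\|_\op$ for the operator norm, and $[A,B]=AB-BA$. A superscript $\G$ refers to the Gaussian prior.

\subsection{The Bayesian setting}

An estimator is a measurable matrix-valued function $\Xi=\Xi(Y)$. We call it \emph{spectral} if $[Y,\Xi]=0$. The RIE is spectral by construction. With $\hat S(Y):=\E[S\mid Y]$, set
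\[
\iota_N(\lambda):=\frac{I(S;Y)}{MN},\qquad
\MSE(\Xi):=\frac{\E\|S-\Xi\|^2}{MN},\qquad
\MMSE_N(\lambda):=\MSE(\hat S).
\]
These are the normalisations of \cite{BCKO}. The limit $\iota^\G:=\lim_N\iota_N^\G$ exists \cite[Theorem 1]{PBM}. Section~\ref{sec:proof} does not depend on this fact, since it holds word for word with $\iota^\G$ defined as a $\liminf$. The end of the universal regime is
\[
\lambda_c:=\sup\{\lambda\ge0:\ \iota_N(\lambda)\to\iota^\G(\lambda)\}.
\]

We use two standard facts. First, $\MMSE_N$ is non-increasing and satisfies the I-MMSE relation \cite{GSV}
\begin{equation}\label{immse}
\iota_N(\lambda)=\frac14\int_0^\lambda\MMSE_N(t)\,dt .
\end{equation}
Second, take a matrix with at most $n$ rows and columns and independent, centred, uniformly sub-Gaussian entries (on and above the diagonal, if it is symmetric). A net argument shows that its operator norm is at most $C(\sqrt n+t)$ with probability at least $1-4e^{-t^2}$ \cite[Theorem 4.4.5, Corollary 4.4.8]{V}. Since $\|Y\|_\op\le\sqrt{\lambda/N}\,\|X\|_\op^2+\|Z\|_\op$, there is $K=K(\alpha,P_X)$ such that for all $\lambda\ge0$ and all large $N$
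\begin{equation}\label{norm}
\E\|Y\|_\op^2\le K(1+\lambda)N,\qquad
\mathbb P\big(\|Y\|_\op^2>K(1+\lambda)N\big)\le8e^{-N}.
\end{equation}
We take $K$ large enough to serve for the Gaussian prior too.

\subsection{Related works}

The Gaussian model was solved in \cite{MKMZ,PBM}. The tools are the asymptotics of the Harish-Chandra--Itzykson--Zuber (HCIZ) integral \cite{GZ}, the optimal shrinkage rule of \cite{BABP}, and free convolution. Recent extensions concern non-Gaussian noise \cite{He,YD}. For non-Gaussian factors, Semerjian \cite{Sem} formulated a universality conjecture on the basis of low-degree polynomial estimators. The decimation method of Camilli and M\'ezard \cite{CM} indicated instead that a discrete prior can be exploited.

The refutation of strong universality in \cite{BCKO} has three ingredients. The MI of a discrete prior is at most its entropy. The Gaussian MI grows without bound, which is read from the exact solution. Finally, to conclude about the RIE, one needs its error under the discrete prior to equal the Gaussian MMSE in the limit. The first ingredient takes one line and we keep it. The other two carry all the random matrix theory, and we replace both by one inequality. We also do not need the estimate of the entropy of $XX^\intercal$ made in \cite{BCKO}.

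Measuring the misalignment of two eigenbases through a commutator is classical in perturbation theory \cite{DK}. That a rotationally invariant prior has a spectral posterior mean is also well known \cite{PBM}. We reprove it below.

\subsection{Organisation and contributions}

$(i)$ Section~\ref{sec:proof} states the result of \cite{BCKO} as Theorem~\ref{main} and contains its entire proof. It covers the same priors and every $\alpha>0$, and gives the same threshold.

$(ii)$ In \cite{BCKO}, the existence and uniqueness of the transition are a hypothesis. Section~\ref{sec:single} proves that a single positive threshold separates the two regimes, and that the RIE is sub-optimal at each SNR above it.

$(iii)$ Appendix~\ref{app:diag} shortens the proof in \cite{BCKO} that the diagonal of $Y$ is irrelevant. Appendix~\ref{app:ansatz} shows that the formula conjectured there cannot hold for all discrete priors.

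Neither $(ii)$ nor $(iii)$ is used in $(i)$.

\section{Breaking of universality from a commutator}\label{sec:proof}

\begin{theorem}[Barbier, Camilli, Ko and Okajima]\label{main}
Let $\alpha>0$, let $P_X$ be discrete with Shannon entropy $H<\infty$, and set $\lambda_H:=\inf\{\lambda\ge0:\iota^\G(\lambda)\ge H\}$.

(a) We have $\lambda_c\le\lambda_H<\infty$. More precisely, for every $\lambda>\lambda_H$,
\[
\limsup_N\iota_N(\lambda)<\iota^\G(\lambda)
\qquad\text{and}\qquad
\liminf_N\int_0^\lambda\big(\MMSE^\G_N-\MMSE_N\big)(t)\,dt>0 .
\]

(b) There is $\lambda_*<\infty$ such that, for every $\lambda>\lambda_*$ and all spectral estimators $\Xi_N$,
\[
\liminf_N\MMSE_N(\lambda)<\min\Big\{\liminf_N\MSE(\Xi_N),\ \liminf_N\MMSE^\G_N(\lambda)\Big\}.
\]
Thus the RIE is not asymptotically optimal there, and the MMSE is not universal.
\end{theorem}

\subsection{A lower bound for all spectral estimators}

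A spectral estimator commutes with the data. The signal does not, because of the noise. The two therefore cannot be close.

\begin{proposition}\label{floor}
Let $c:=1/(5K)$. For any prior in \eqref{model} there is $N_0$ such that, for all $N\ge N_0$, all $\lambda\ge0$ and every spectral estimator,
\[
\MSE(\Xi)\ge\frac{c}{1+\lambda}.
\]
\end{proposition}

\begin{proof}
Since $S$ commutes with itself and $\Xi$ with $Y$,
\begin{equation}\label{key}
A:=[Z,S]=[Y,S]=[Y,S-\Xi].
\end{equation}
Hence $\|A\|\le2\|Y\|_\op\|S-\Xi\|$. By Cauchy--Schwarz and \eqref{norm},
\begin{equation}\label{upper}
(\E\|A\|)^2\le4K(1+\lambda)\,MN^2\,\MSE(\Xi).
\end{equation}
The left side involves neither $\lambda$ nor $\Xi$. Given $X$, the entry $A_{12}=\sum_k(Z_{1k}S_{k2}-S_{1k}Z_{k2})$ is a centred Gaussian of variance at least $\sum_{k\ge3}(S_{1k}^2+S_{2k}^2)$. Jensen's inequality gives $(\E\|v\|)^2\ge\sum_i(\E|v_i|)^2$ for any random vector $v$. Apply it to the off-diagonal entries of $A$, and then to $(S_{1k},S_{2k})_{k\ge3}$:
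\[
(\E\|A\|)^2\ge N(N-1)\,(\E|A_{12}|)^2\ge N(N-1)\cdot\frac2\pi\cdot2(N-2)\,(\E|S_{12}|)^2 .
\]
By the central limit theorem, $S_{12}=N^{-1/2}\sum_\mu X_{1\mu}X_{2\mu}$ tends in law to $\mathcal N(0,\alpha)$. Its variance is bounded, so $(\E|S_{12}|)^2\to2\alpha/\pi$. As $8/\pi^2>4/5$, we get $(\E\|A\|)^2\ge\frac45MN^2$ for large $N$. Combine this with \eqref{upper}.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

The function $c/(1+\lambda)$ is not integrable on $[0,\infty)$, whereas the MMSE of a discrete prior is. Indeed, as in \cite{BCKO}, $I(S;Y)$ is at most the entropy $MNH$ of $X$, so
\begin{equation}\label{ceiling}
\frac14\int_0^\lambda\MMSE_N(t)\,dt=\iota_N(\lambda)\le H\qquad\text{for all }\lambda\text{ and }N.
\end{equation}

(a) For the Gaussian prior, invariance gives $\hat S(RyR^\intercal)=R\hat S(y)R^\intercal$ for every orthogonal $R$. Take $R=I_N-2P$, with $P$ a spectral projector of $y$. Then $RyR^\intercal=y$, so $\hat S(y)$ commutes with each such $P$, and hence with $y$. Proposition~\ref{floor} therefore gives $\MMSE_N^\G(t)\ge c/(1+t)$, and by \eqref{immse}
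\[
\iota^\G(\lambda)\ge\iota^\G(\lambda')+\frac c4\ln\frac{1+\lambda}{1+\lambda'},\qquad \lambda\ge\lambda'\ge0 .
\]
So $\iota^\G$ is strictly increasing and unbounded. It follows that $\lambda_H<\infty$ and that $\iota^\G(\lambda)>H\ge\iota_N(\lambda)$ for $\lambda>\lambda_H$. By \eqref{immse}, this gives both inequalities.

(b) The function $m:=\liminf_N\MMSE_N$ is non-increasing, and $\int_0^\infty m\le4H$ by \eqref{ceiling} and Fatou's lemma. Hence $\lambda m(\lambda)\le2\int_{\lambda/2}^\lambda m\to0$, and $m(\lambda)<c/(1+\lambda)$ for all large $\lambda$. By Proposition~\ref{floor}, both $\MSE(\Xi_N)$ and $\MMSE_N^\G(\lambda)$ are at least $c/(1+\lambda)$ for large $N$. \qed

\section{A single threshold between the two phases}\label{sec:single}

An integrated bound such as Theorem~\ref{main}(a) does not say at which SNRs the errors differ. We now settle this point. In this section $P_X$ need not be discrete.

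Let $p$ be the density of $Y$ on symmetric matrices and let $h$ denote differential entropy. Then $I(S;Y)=h(Y)-h(Z)$, and
\begin{equation}\label{score}
p(y)\propto\E e^{-\|y-\sqrt\lambda S\|^2/4},\qquad
\nabla\ln p(Y)=\tfrac12\big(\sqrt\lambda\,\hat S(Y)-Y\big)=-\tfrac12\E[Z\mid Y].
\end{equation}
We need a version of the Wasserstein continuity of entropy \cite{OV,PW}.

\begin{lemma}\label{cont}
Let $Y,Y'$ be outputs of the channel in \eqref{model} for two square-integrable symmetric signals. For any coupling of $Y$ and $Y'$, with $d^2:=\E\|Y-Y'\|^2$, we have $|h(Y)-h(Y')|\le Nd+d^2/4$.
\end{lemma}

\begin{proof}
The function $\ln p(y)+\|y\|^2/4$ is a log-Laplace transform, so it is convex. Therefore
\[
h(Y')\le-\E\ln p(Y')\le h(Y)-\E\Tr\big(\nabla\ln p(Y)\,(Y'-Y)\big)+d^2/4 .
\]
By \eqref{score}, $\E\|\nabla\ln p(Y)\|^2\le\E\|Z\|^2/4\le N^2$. Apply Cauchy--Schwarz, then exchange $Y$ and $Y'$.
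\end{proof}

\subsection{Universality does not return}

\begin{proposition}\label{gap}
There are non-negative, non-decreasing functions $\Delta_N$ such that $\iota^\G(\lambda)-\iota_N(\lambda)=\Delta_N(\lambda)+o(1)$ for each $\lambda$. Moreover, for each $\lambda>0$ and all spectral estimators $\Xi_N$,
\begin{equation}\label{excess}
\MSE(\Xi_N)-\MMSE_N(\lambda)\ge\frac{\Delta_N(\lambda)}{3K\lambda(1+\lambda)}-o(1).
\end{equation}
\end{proposition}

\begin{proof}
Let $O$ be an independent Haar element of $\mathrm{SO}(N)$. The rotated model has signal $\bar S=OSO^\intercal$, data $\bar Y=OYO^\intercal$ and MI density $\bar\iota_N$. Since $S$ commutes with a reflection, the law of $\bar S$ is invariant under the whole orthogonal group. The posterior mean $\bar\Xi$ of this model is thus equivariant and spectral, as above. By equivariance, the MMSE of the rotated model equals $\MSE(\bar\Xi)$ in the original one. Put $\Delta_N:=\bar\iota_N-\iota_N$. Then $\Delta_N(0)=0$ and $4\Delta_N'=\MSE(\bar\Xi)-\MMSE_N\ge0$.

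Couple $\bar S$ and $S^\G$ by giving their ordered eigenvalues the same Haar eigenvectors. Then $\|\bar S-S^\G\|/N$ is the Wasserstein-2 distance between the empirical spectra of $XX^\intercal/N$ for the two priors. Both spectra converge weakly in probability to the same Marchenko--Pastur law \cite[Theorem 3.6]{BS}, and $\|XX^\intercal/N\|_\op$ has bounded moments. So $\E\|\bar S-S^\G\|^2=o(N^2)$, and Lemma~\ref{cont} gives $\bar\iota_N\to\iota^\G$. This proves the first claim.

For the second, we use the logarithmic Sobolev inequality on $\mathrm{SO}(N)$ with the Frobenius metric \cite[Theorem 5.16]{Meckes}. For smooth $f>0$,
\[
\E_O[f\ln f]-\E_Of\,\ln\E_Of\le\frac2{N-2}\,\E_O\big[f\,|\nabla\ln f|^2\big].
\]
Take $f(O)=p(w)$ with $w=OyO^\intercal$, so that $\E_Of$ is the density of $\bar Y$ at $y$. For antisymmetric $B$, the derivative of $\ln f(e^{tB}O)$ at $t=0$ is $\Tr(B[w,\nabla\ln p(w)])$. (This commutator is a matrix analogue of Voiculescu's liberation gradient \cite{Voi}.) By \eqref{score}, $|\nabla\ln f|^2=\frac\lambda4\|[w,\hat S(w)]\|^2$. Conjugation preserves Lebesgue measure, so integrating over $y$ gives
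\[
MN\Delta_N=h(\bar Y)-h(Y)\le\frac{\lambda}{2(N-2)}\,\E\|[Y,\hat S]\|^2 .
\]
As in \eqref{key}, $\|[Y,\hat S]\|\le2\|Y\|_\op\|\hat S-\Xi_N\|$. The exceptional event in \eqref{norm} contributes $o(1)$ to $\E\|[Y,\hat S]\|^2$, because all moments of $\|Y\|$ and $\|\hat S\|$ grow polynomially in $N$. Hence
\[
\E\|[Y,\hat S]\|^2\le4K(1+\lambda)N\,\E\|\hat S-\Xi_N\|^2+o(1).
\]
Finally, $\E\|\hat S-\Xi_N\|^2=MN(\MSE(\Xi_N)-\MMSE_N)$, and $2N/(N-2)\le3$ for $N\ge6$.
\end{proof}

Thus the MI is universal at every $\lambda<\lambda_c$, and no spectral estimator is asymptotically optimal at any $\lambda>\lambda_c$. For a discrete prior and \emph{each} $\lambda>\lambda_H$, \eqref{ceiling} and \eqref{excess} give
\begin{equation}\label{pointwise}
\liminf_N\big(\MSE(\Xi_N)-\MMSE_N(\lambda)\big)\ge\frac{\iota^\G(\lambda)-H}{3K\lambda(1+\lambda)}>0 .
\end{equation}

The concave functions $\bar\iota_N$ and $\iota_N^\G$ have the same limit. So do their derivatives, at every $\lambda>0$ where $\iota^\G$ is differentiable. At such $\lambda$, the choice $\Xi_N=\bar\Xi$ shows that \eqref{excess} and \eqref{pointwise} hold with $\MMSE_N^\G(\lambda)$ in place of $\MSE(\Xi_N)$. If also $\lambda<\lambda_c$, the same reasoning applies to $\iota_N$: the MMSE is universal and $\bar\Xi$ is asymptotically optimal. Differentiability fails for at most countably many $\lambda$. It fails for none under the Gaussian MMSE formula adopted in \cite{BCKO}, which is continuous in $\lambda>0$ \cite[Theorem 2]{PBM}.

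\subsection{Universality at low SNR}

It remains to see that the universal phase is not empty, a problem left open in \cite{BCKO}. We combine Lindeberg's replacement method, applied to whole columns, with the second moment method for a single sub-Gaussian spike \cite{PWBM}.

\begin{proposition}\label{low}
If $\int e^{tx}dP_X(x)\le e^{\sigma^2t^2/2}$ for all $t$, then $\lambda_c\ge1/\sigma^2$ for every $\alpha>0$.
\end{proposition}

\begin{proof}
Note that $\sigma^2\ge1$. Fix $\lambda<1/\sigma^2$ and $b>1$ with $\lambda b^2\sigma^2<1$. For $u\in\mathbb R^N$ put $a(u):=\sqrt{\lambda/N}\,uu^\intercal\,\mathbf 1\{\|u\|^2\le bN\}$. Let $L_1,L_2$ be the densities of $a(u)+Z$ with respect to the law of $Z$, when $u$ has i.i.d.\ entries from $P_X$ and from $\mathcal N(0,1)$ respectively. Gaussian integration gives
\[
\E_Z[L_iL_j]=\E\exp\big(\tfrac12\Tr a(u)a(v)\big),
\]
with $u,v$ independent and drawn from the corresponding laws. The exponent tends in law to $\lambda\xi^2/2$, where $\xi\sim\mathcal N(0,1)$. Given $v$ with $\|v\|^2\le bN$, the variable $u\cdot v/\sqrt N$ is sub-Gaussian with variance proxy $b\sigma^2$. So the $b$-th moment of the exponential is at most $(1-\lambda b^2\sigma^2)^{-1/2}$. By uniform integrability, $\E_Z[L_iL_j]\to(1-\lambda)^{-1/2}$ for all $i,j$, and hence $\epsilon_N^2:=\E_Z(L_1-L_2)^2\to0$.

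For a $1$-Lipschitz function $F$ and a fixed matrix $W$, the Gaussian Poincar\'e inequality gives $\operatorname{Var}F(W+Z)\le2$. As $\E_Z(L_1-L_2)=0$,
\[
\big|\E_Z\big[F(W+Z)(L_1-L_2)\big]\big|\le\sqrt2\,\epsilon_N .
\]
Now replace the columns $X_\mu$ by Gaussian ones, one at a time, in $Z+\sum_\mu a(X_\mu)$. At each step, condition on the sum $W$ of the other $M-1$ spikes. The expectation of $F$ changes in total by at most $\sqrt2M\epsilon_N=o(N)$. Removing the truncation costs $M\sqrt{\lambda/N}\,\E[\|u\|^2\mathbf 1\{\|u\|^2>bN\}]=O(\sqrt N)$ for each prior, since $\operatorname{Var}\|u\|^2=O(N)$.

By Kantorovich duality, there is a coupling in which $D:=\|Y-Y^\G\|$ has mean $o(N)$. Also $\E D^4=O(N^4)$, so $\E D^2\le(\E D)^{2/3}(\E D^4)^{1/3}=o(N^2)$. Lemma~\ref{cont} gives $\iota_N(\lambda)-\iota_N^\G(\lambda)\to0$.
\end{proof}

For the Rademacher prior, for example, $1\le\lambda_c\le\lambda_H$ at every $\alpha>0$.

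\section{Conclusion and open directions}

Universality breaks because an estimator that keeps the eigenvectors of the data has error at least of order $1/\lambda$, while finite entropy forces the optimal error to be integrable in $\lambda$. Neither fact requires solving a model. We have not located $\lambda_c$, determined the order of the transition, or addressed algorithmic hardness. For the Rademacher prior, the predictions of \cite{BCKO} on these points remain conjectures.

\appendix

\section{The diagonal of the data}\label{app:diag}

Proposition 1 of \cite{BCKO}, proved there by interpolation, says that deleting the diagonal of $Y$ does not change the limiting MI density. Let $Y_{\rm off}$ and $Y_{\rm diag}$ be the two parts of $Y$. Conditioning reduces entropy, and the Gaussian law maximises it at fixed variance. So the chain rule gives
\[
0\le I(X;Y)-I(X;Y_{\rm off})=h(Y_{\rm diag}\mid Y_{\rm off})-h(Z_{\rm diag})
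\le\frac N2\ln\Big(1+\frac{\lambda M\operatorname{Var}(X_{11}^2)}{2N}\Big)=O(N).
\]

\section{The conjectured formula does not hold for all discrete priors}\label{app:ansatz}

Let $i(r)$ and $e(r)$ be the MI and the MMSE of the scalar channel $\sqrt r\,X_{11}+\mathcal N(0,1)$. The ansatz of \cite{BCKO} is $\lim_N\iota_N=\min\{\iota^\G,\iota^{\rm MF}\}$. Here $\iota^{\rm MF}(\lambda)$ is the least value of
\[
i(r)-\frac{r(1-q)}2+\frac1{4\alpha}\ln\big(1+\lambda\alpha(1-q^2)\big)
\]
over the solutions of $1-q=e(r)$ and $r=\lambda q/(1+\lambda\alpha(1-q^2))$.

\begin{proposition}
For $\alpha=1/2$, there are a finitely supported prior and an SNR at which this ansatz fails.
\end{proposition}

\begin{proof}
Let $P_X$ be the law of $\sqrt{1-\varepsilon^2}\,s+\varepsilon g_k$. Here $s$ is a uniform sign, $g_k$ is an independent normalised sum of $k$ independent uniform signs, and $g_\infty\sim\mathcal N(0,1)$. All these priors have variance proxy $1$.

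\emph{Universality breaks.} Fix $\lambda_1$ with $\iota^\G(\lambda_1)>\ln2$. Couple $X$ with its sign part $X_0$. We have $\|XX^\intercal-X_0X_0^\intercal\|\le(\|X\|_\op+\|X_0\|_\op)\|X-X_0\|$, so Lemma~\ref{cont} applies with $d=O(\varepsilon N)$. With \eqref{ceiling}, it gives $\limsup_N\iota_N(\lambda_1)\le\ln2+O(\varepsilon)$, uniformly in $k\le\infty$. Fix $\varepsilon>0$ so small that this is below $\iota^\G(\lambda_1)$. By Proposition~\ref{gap},
\begin{equation}\label{broken}
\limsup_N\iota_N(\lambda)<\iota^\G(\lambda)\qquad\text{for all }\lambda\ge\lambda_1\text{ and }k\le\infty .
\end{equation}

\emph{The Gaussian branch.} Write $XX^\intercal=TT^\intercal$, where $T\in\mathbb R^{N\times M}$ vanishes above its diagonal and so has $n=MN-M(M-1)/2$ free entries. Obtain $V$ by adding independent $\mathcal N(0,1/\lambda)$ noise to these entries. For $\lambda\ge1$, the Gaussian capacity bound and the operator norm estimates give
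\[
I(S;Y)\le I(T;V)+I(T;Y\mid V)\le\frac n2\ln\Big(1+\frac{\lambda MN}n\Big)+\frac\lambda4\E\Big\|S-\frac{VV^\intercal}{\sqrt N}\Big\|^2
\le\frac n2\ln\lambda+CN^2,
\]
with $C$ independent of $\lambda$. Since $n/(MN)\to3/4$, we get $\iota^\G(\lambda)\le\frac38\ln\lambda+O(1)$.

\emph{The mean-field branch.} Every solution has $0\le r\le\lambda$, $re(r)\le1$ and $1-q^2\ge e(r)$. Hence
\begin{equation}\label{mf}
\iota^{\rm MF}(\lambda)\ge\inf_{0\le r\le\lambda}\Big\{i(r)+\tfrac12\ln\big(1+\lambda e(r)/2\big)\Big\}-\tfrac12 .
\end{equation}
For $k=\infty$, revealing $s$ gives $e(r)\ge\varepsilon^2/(1+\varepsilon^2r)$, and by integration $i(r)\ge\frac12\ln(1+\varepsilon^2r)$. The right side of \eqref{mf} is then at least $\frac12\ln(\lambda\varepsilon^2/2)-\frac12$, which exceeds $\iota^\G$ at some $\lambda_2\ge\lambda_1$.

As $k\to\infty$, the priors converge in Wasserstein-2 distance. So $i$ converges pointwise by the scalar case of Lemma~\ref{cont}, and $e=2i'$ does too by concavity. Both are monotone with continuous limits, so the convergence is uniform on $[0,\lambda_2]$. Thus $\iota^{\rm MF}(\lambda_2)>\iota^\G(\lambda_2)$ for some finite $k$. The ansatz then predicts $\iota_N(\lambda_2)\to\iota^\G(\lambda_2)$, contradicting \eqref{broken}.
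\end{proof}

The case $k=\infty$ of \eqref{broken} also shows that universality can break for a prior with a smooth density.

\end{document}
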